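# When Does a Small Residual Certify a Mean Field Games Forecast?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ill-posed forecasting problem for the Mean Field Games system in a smooth bounded domain of $\mathbb R^n$. The interaction kernel is bounded, and the coefficient of the quadratic Hamiltonian does not vanish. We ask whether a small $L^p$ residual guarantees an accurate forecast when no Carleman weight, regularization or a priori bound is used. We prove that it does if and only if $p\ge (n+2)/2$. In this range a small residual $\delta$ gives an error $O(\delta^\theta)$ on the time interval $(0,\gamma T)$ for every $\theta<1-\gamma$, and the bound $1-\gamma$ cannot be raised. Below this range, every evolution of probability densities is an $L^1$ limit of forecasts with the exact initial data and vanishing residuals. In particular, the plain least squares cost is a reliable test in dimensions one and two only.

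## 1. Introduction

Mean Field Games (MFGs) describe large populations of rational agents [9, 16]. Klibanov, McGoff and Truong [14] proposed to forecast public sentiments by solving the MFG system

$$
\begin{aligned}
L_1(u,m)&:=u_t+\Delta u-\tfrac12 r(x,t)|\nabla u|^2+\int_\Omega K(x,y)m(y,t)\,dy=0,\\
L_2(u,m)&:=m_t-\Delta m-\operatorname{div}\big(r(x,t)m\nabla u\big)=0
\end{aligned}\tag{1.1}
$$

in $Q_T=\Omega\times(0,T)$, with both the value function $u$ and the density $m$ given at $t=0$. This problem is ill-posed. Their convexification method minimizes a functional which contains a Carleman weight and a Tikhonov term. The minimization is over a Sobolev ball which is assumed to contain the solution.

When the true solution is unknown, the computed forecast is judged in [14] by a different quantity: the plain $L^2$ size of $L_1$ and $L_2$. We ask what such a residual proves by itself.

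**Definition 1.1.** A functional $E(u,m)\ge0$ *certifies forecasts* if, for each $\gamma\in(0,1)$, the diameter of the set $\{E\le\delta\}$ in $L^1(Q_{\gamma T})^2$ tends to zero as $\delta\to0$. No bound is imposed on the pairs $(u,m)$.

One expects that no residual has this property, since the heat equation with reversed time has huge exact solutions with tiny initial data. The nonlinearity changes the answer. Assume that $\Omega$ is smooth and bounded, $K$ is bounded, and $r\in C^1(\overline Q_T)$ has no zeros. Let $E_p$ be the sum of the $L^p(Q_T)$ norms of $L_1,L_2$ and the misfit of the initial data. We prove the following.

1. If $p\ge(n+2)/2$, then $E_p$ certifies forecasts, with every Hölder exponent below $1-\gamma$ (Theorem 6.1). Moreover, $\inf E_p=0$ implies that an exact forecast exists for $t<T$ (Corollary 6.2).
2. If $1\le p<(n+2)/2$, then the residual enforces only the inequality $rL_1\ge0$ in place of the first equation (Theorem 7.2). Consequently $\inf E_p=0$ for all admissible data, and every evolution of probability densities is an $L^1$ limit along a minimizing sequence (Corollary 7.3).
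3. The first result fails in general for exponents above $1-\gamma$. It also fails for $r\equiv0$ (section 8).

The closest earlier result is the stability estimate of Klibanov, Li and Liu [13, Theorem 5.1]; see also [12]. It allows $L^2$ residuals in every dimension, local couplings, and any sign of $r$. However, it assumes uniform bounds on $u,\nabla u,\Delta u,m,\nabla m$ for both pairs being compared, and its exponent is below $1/6$. For $L^2$ residuals in our setting, a priori bounds turn out to be superfluous if $n\le2$ and necessary if $n\ge3$.

Residuals have also been studied for well-posed problems. Smears and Wells [19] prove the equivalence of error and residual for the conventional MFG problem with monotone couplings and a globally Lipschitz Hamiltonian. Wang, Li, He and Wang [20] consider Hamilton–Jacobi–Bellman equations on $\mathbb R^n$. They obtain stability for $p$ of order $n$, and give an unstable example for $p\le n/4$. Other failures of residual minimization are described in [8]. The number $(n+2)/2$ is the known critical exponent in the regularity theory of quadratic Hamilton–Jacobi equations solved in the stable direction [5, 15].

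Several of our ideas have predecessors. John [11] showed that positivity can replace an a priori bound for the backward heat equation. Here positivity is automatic, since we work with exponentials of $u$. Bounds independent of the data are known for superlinear Hamilton–Jacobi equations [17]; we obtain ours by Moser's technique [18]. The exponent $1-\gamma$ is the classical one of logarithmic convexity [1]. The construction of section 7 is in the spirit of homogenization with small holes [4].

Functions are real-valued, except in Lemma 4.1. Section 2 states the problem, and section 3 collects auxiliary estimates. Section 4 proves a Carleman estimate. Section 5 derives an a priori bound from the nonlinearity. Sections 6 and 7 treat the two ranges of $p$, and section 8 contains examples.

## 2. Statement of the Problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected domain with $C^\infty$ boundary and outward normal $\nu$. Denote

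$$
p_n=\frac{n+2}{2},\qquad \mathcal Km(x,t)=\int_\Omega K(x,y)m(y,t)\,dy,\qquad \|\cdot\|_q=\|\cdot\|_{L^q(\Omega)} .
$$

Let $C^2_\nu=\{g\in C^2(\overline\Omega):\partial_\nu g=0\}$. For an interval $I\subset(0,T)$, let $W(I)$ consist of the functions which lie in $W^{2,1}_q(\Omega\times I)$ for all $q<\infty$ and satisfy the zero Neumann condition. We write $W=W(0,T)$. This class contains all trial functions of [14]. We use the norms

$$
[y]_I^2=\sup_{t\in I}\|y(t)\|_2^2+\int_I\|\nabla y\|_2^2\,dt,\qquad
\|y\|^2_{H^{1,0}(Q_{\gamma T})}=\int_{Q_{\gamma T}}(y^2+|\nabla y|^2).
$$

Unless stated otherwise, we assume that for some $M\ge1$

$$
\|r\|_{C^1(\overline Q_T)}\le M,\qquad |r|\ge 1/M,\qquad \|K\|_{L^\infty(\Omega\times\Omega)}\le M,\tag{2.1}
$$

$$
u_0,m_0\in C^2_\nu,\qquad 0\le m_0\le M,\qquad \int_\Omega m_0=1.\tag{2.2}
$$

**Forecasting Problem** [14]. Find a solution of (1.1) with zero Neumann conditions such that $u(\cdot,0)=u_0$ and $m(\cdot,0)=m_0$.

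For $(u,m)\in W^2$ define

$$
E_p(u,m)=\sum_{i=1}^2\|L_i(u,m)\|_{L^p(Q_T)}+\|u(0)-u_0\|_2+\|m(0)-m_0\|_2 .
$$

The trial function $m$ need not be nonnegative.

**Certification Problem.** For which $p$ does $E_p$ certify forecasts?

The substitution $(u,r,K)\mapsto(-u,-r,-K)$ changes the sign of $L_1$ and preserves $L_2$. Hence we take $r>0$ in the proofs. We often reverse time, setting $s=T-t$ and $v(x,s)=u(x,T-s)$, and keep the names of the other functions. Then

$$
L_1(u,m)=\mathcal Km-Pv,\qquad Pv:=v_s-\Delta v+\tfrac12r|\nabla v|^2 .
$$

The letter $C$ denotes positive numbers depending only on $\Omega,T,M,p$ and the parameters fixed in the statement being proven.

## 3. Auxiliary Estimates

We use the following classical facts.

**The heat kernel** [7, 15]. For $0<s\le T$, the kernel $\Gamma(s,x,x')$ of the Neumann semigroup $e^{s\Delta}$ satisfies

$$
\Gamma+\sqrt s\,|\nabla \Gamma|+s|\Delta\Gamma|\le Cs^{-n/2}e^{-|x-x'|^2/(Cs)}.\tag{3.1}
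$$

It has a positive lower bound for $s\ge s_0>0$. By (3.1), the operators $\nabla e^{s\Delta}$ and $e^{s\Delta}\operatorname{div}$ have norms at most $Cs^{-1/2}$ in $L^1$ and in $L^\infty$, the latter on fields tangent to $\partial\Omega$. Also $\|e^{s\Delta}g-g\|_\infty\le C\sqrt s\|g\|_{C^1}$.

**Regularity** [6, 15]. We use the $W^{2,1}_q$ theory of the linear Neumann problem. For $q>2n+4$, the gradient of a $W^{2,1}_q$ function is bounded and is Hölder continuous in time with exponent $1/4$.

**An embedding** [15, Chapter II, §3]. Let $\chi=(n+2)/n$, which is the exponent conjugate to $p_n$. Uniformly in $I\subset(0,T)$,

$$
\|y\|_{L^{2\chi}(\Omega\times I)}\le C[y]_I,\tag{3.2}
$$

and hence

$$
\int_{\Omega\times I}|f|y^2\le C\|f\|_{L^{p_n}(\Omega\times I)}[y]_I^2.\tag{3.3}
$$

**The Fokker–Planck equation.** Given $u\in W$ and an initial probability density in $C^2_\nu$, the equation $L_2(u,m)=0$ has a unique solution $m\in W$. It is a probability density at each time. It is bounded in terms of $\max m(0)$ and $\max|\nabla u|$. For any $\mu\in W$,

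$$
\|\mu(t)\|_1\le\|\mu(0)\|_1+\|L_2(u,\mu)\|_{L^1(Q_t)}.\tag{3.4}
$$

If $L_2(u_i,m_i)=0$, $i=1,2$, with the same initial probability density, then (cf. [2])

$$
\|m_1(t)-m_2(t)\|_1^2\le \frac{M^2}2\int_{Q_t}m_1|\nabla(u_1-u_2)|^2.\tag{3.5}
$$

Indeed, by approximation we may take the initial density positive. With $l=\ln(m_1/m_2)$,

$$
\frac d{dt}\int m_1l=-\int m_1|\nabla l|^2+\int rm_1\nabla(u_2-u_1)\cdot\nabla l\le\frac{M^2}4\int m_1|\nabla(u_1-u_2)|^2,
$$

and Pinsker's inequality gives (3.5). The same proof applies if $m_1$ is smooth and positive, $u_1\in L^2(0,T;H^1(\Omega))$, and their equation holds weakly with no flux through $\partial\Omega$.

**Lemma 3.1.** *There is $\eta_0=\eta_0(\Omega,T)>0$ with the following property. Let $w\in W(0,\tau)$ satisfy $|w|\le N$ and $|w_s-\Delta w|\le\alpha|\nabla w|^2+\beta$, where $\alpha N\le\eta_0$. Then*

$$\|\nabla w(s)\|_\infty\le C(\Omega,T)(N+\beta\tau)s^{-1/2}.$$

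*Proof.* Let $Y=\sup_s\sqrt s\|\nabla w(s)\|_\infty$ and $\kappa\in(0,1/2]$. Duhamel's formula on $((1-\kappa)s,s)$ gives

$$Y\le C_0\big(N\kappa^{-1/2}+\alpha\kappa^{1/2}Y^2+\beta\tau\big),\qquad C_0=C_0(\Omega,T).$$

If $Y>8C_0N$, take $\kappa^{1/2}=4C_0N/Y$. With $\eta_0=1/(16C_0^2)$ we obtain $Y\le Y/2+C_0\beta\tau$. ∎

The comparison principle holds for $P$ in $W(I)$, because a difference of two functions satisfies a linear inequality with a bounded drift.

**Lemma 3.2.** *Let $I=(s_0,s_1)\subset(0,T)$.*

*(a) If $v\in W(I)$ and $|v|,|Pv|\le N$, then $\|\nabla v(s)\|_\infty\le C(N)(s-s_0)^{-1/2}$.*

*(b) Let $F$ be bounded, and let $g$ belong to $C^2_\nu$ or be a time slice of a function in $W$. Then the problem $Pv=F$, $v(s_0)=g$ has a unique solution in $W(I)$.*

*Proof.* (a) Put $\varrho(s)=\frac12e^{\epsilon^2\Delta}r(s)$. Then $|\varrho-r/2|\le C\epsilon$, and $\varrho_s,\nabla\varrho,\Delta\varrho$ are bounded by a number $C_\epsilon$. The function $w=e^{-\varrho v}\in W(I)$ is bounded above and away from zero, uniformly in $\epsilon$. It satisfies

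$$w_s-\Delta w=-w\big[\varrho Pv+\varrho(\varrho-r/2)|\nabla v|^2+O\big(C_\epsilon(1+|\nabla v|)\big)\big].$$

Hence $|w_s-\Delta w|\le C\epsilon|\nabla w|^2+C_\epsilon$. Fix a small $\epsilon$ and apply Lemma 3.1.

(b) Duhamel's formula gives a local solution by contraction in $C^1(\overline\Omega)$. Linear theory gives its $W^{2,1}_q$ regularity. The comparison principle bounds $v$, and (a) bounds $\nabla v$. Thus the solution extends to $I$. ∎

## 4. A Carleman Estimate

To approach the exponent $1-\gamma$, we need a weight whose logarithm is almost linear in $t$. Such a weight cannot absorb a large drift in the usual way. We therefore keep the drift in the principal part.

**Lemma 4.1.** *Let $A,B$ be operators in a finite-dimensional complex Hilbert space, with $A=A^*$ and $\|B\|\le\beta\sqrt\kappa$, where $\kappa>0$. Let $\lambda\in\mathbb R$. Every compactly supported $H^1$ function $y$ with values in this space satisfies*

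$$\kappa\int_{\mathbb R}|y|^2e^{\kappa t^2-2\lambda t}dt\le C(\beta)\int_{\mathbb R}|y'-Ay-By|^2e^{\kappa t^2-2\lambda t}dt,$$

*where $C(\beta)$ depends only on $\beta$.*

*Proof.* Replace $y$ by $e^{-\lambda t}y$ and $A$ by $A-\lambda$, and rescale $t$. This reduces the claim to $\lambda=0$, $\kappa=1$.

The function $Y(\zeta)=\int e^{-\zeta t}y\,dt$ is entire. Put $g=|Y|^2e^{-(\operatorname{Re}\zeta)^2}$. By Plancherel's theorem,

$$\int_{\mathbb C}g=2\pi^{3/2}\int_{\mathbb R}|y|^2e^{t^2}dt.$$

The same identity relates $(\zeta-A-B)Y$ to $y'-Ay-By$. Outside the strip $S=\{|\operatorname{Im}\zeta|<\beta+1\}$ we have $|Y|\le|(\zeta-A-B)Y|$. It therefore suffices to show that

$$\int_{\mathbb C}g\le C(\beta)\int_{\mathbb C\setminus S}g.\tag{4.1}$$

Inequalities of this kind are known for the Fock space [10]; here is a short proof. Let $R=4(\beta+1)$ and $\Lambda=2e^{R^2/4}$. Put $\omega=1/\Lambda$ on $S$ and $\omega=\Lambda$ elsewhere. The strip covers less than half of any disc $D$ of radius $R$, so $\int_D\ln\omega\ge0$. Let $\zeta$ be the center of $D$. Subharmonicity of $\ln|Y|$ and Jensen's inequality give

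$$g(\zeta)\le e^{R^2/4}\exp\Big(\frac1{|D|}\int_D\ln g\Big)\le \frac{e^{R^2/4}}{|D|}\int_Dg\omega.$$

Integration in $\zeta$ yields $\int_{\mathbb C}g\le\frac12\int_Sg+\frac12\Lambda^2\int_{\mathbb C\setminus S}g$. This proves (4.1). ∎

Fix $T'\le T$ and $\varepsilon\in(0,1/(2T)]$. Define

$$\psi(t)=t-\varepsilon t^2/2,\qquad \varphi_\lambda=e^{-\lambda\psi},\qquad \|f\|_\varphi^2=\int_{Q_{T'}}|f|^2\varphi_\lambda^2 .$$

Note that $1/2\le\psi'\le1$ on $[0,T]$.

**Theorem 4.2.** *Let a vector field $\mathbf b$ satisfy $|\mathbf b|\le N$ and $|\mathbf b(x,t)-\mathbf b(x,t')|\le N|t-t'|^{1/4}$ in $Q_{T'}$. There are $\lambda_0$ and $C$, depending only on $N,\varepsilon,T$, such that*

$$\lambda\|w\|_\varphi^2+\|\nabla w\|_\varphi^2\le C\|w_t+\Delta w-\mathbf b\cdot\nabla w\|_\varphi^2+C\lambda\|w(0)\|_2^2$$

*for all $\lambda\ge\lambda_0$ and all $w\in W(0,T')$ with $w(T')=0$.*

*Proof.* Let $A=-\Delta$ with the Neumann condition, and let $\Pi$ be its spectral projection onto $[0,2\lambda]$. Put $y=\Pi w$, $z=w-y$ and $f=w_t-Aw-\mathbf b\cdot\nabla w$.

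**Step 1. High frequencies.** We have

$$\tfrac12\tfrac d{dt}\big(\varphi_\lambda^2\|z\|_2^2\big)=\varphi_\lambda^2\Big(\|\nabla z\|_2^2-\lambda\psi'\|z\|_2^2+\int_\Omega(\mathbf b\cdot\nabla w+f)z\Big).$$

The integral of the left side over $(0,T')$ is nonpositive, and $2\lambda\|z\|_2^2\le\|\nabla z\|_2^2$. Hence $\frac12\|\nabla z\|_\varphi^2\le\|\mathbf b\cdot\nabla w+f\|_\varphi\|z\|_\varphi$. This gives

$$\lambda\|z\|_\varphi^2+\|\nabla z\|_\varphi^2\le C\lambda^{-1}\big(\|\nabla w\|_\varphi^2+\|f\|_\varphi^2\big).\tag{4.2}$$

**Step 2. Low frequencies.** On the range of $\Pi$ let $B(t)=\Pi\,\mathbf b(t)\cdot\nabla$. Then

$$\|B(t)\|\le N\sqrt{2\lambda},\qquad \|B(t)-B(t')\|\le N\sqrt{2\lambda}\,|t-t'|^{1/4}.$$

Extend $B$ by its end values outside $[0,T']$. Extend $y$ by zero for $t>T'$, and by $(1+\lambda t)_+y(0)$ for $t<0$. In this step the weighted norms are taken over all $t\in\mathbb R$, with $f$ and $z$ extended by zero.

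The function $f_1=y'-Ay-B(t)y$ equals $\Pi(f+\mathbf b\cdot\nabla z)$ on $(0,T')$. Its $L^2(\Omega)$ norm is at most $C\lambda\|w(0)\|_2$ on $(-1/\lambda,0)$. Therefore

$$\|f_1\|_\varphi^2\le C\big(\|f\|_\varphi^2+\|\nabla z\|_\varphi^2+\lambda\|w(0)\|_2^2\big).\tag{4.3}$$

Choose smooth functions $\xi_j(t)$, supported in intervals of length $\lambda^{-1/4}$ with centers $t_j$, such that $\sum\xi_j^2=1$ and $\sum(\xi_j')^2\le C\lambda^{1/2}$. Apply Lemma 4.1 to $\xi_jy$ with $B=B(t_j)$, $\kappa=\varepsilon\lambda$ and $\beta=N\sqrt{2/\varepsilon}$. Summing over $j$, we obtain

$$\lambda\|y\|_\varphi^2\le C\|f_1\|_\varphi^2+C(\lambda^{1/2}+\lambda^{7/8})\|y\|_\varphi^2.$$

For large $\lambda$ the last term is absorbed. Also $\|\nabla y\|_\varphi^2\le2\lambda\|y\|_\varphi^2$. Combine these bounds with (4.2) and (4.3), and absorb $C\lambda^{-1}\|\nabla w\|_\varphi^2$. ∎

## 5. The A Priori Bound Produced by the Nonlinearity

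The idea is as follows. If $Pv=0$, then $e^{-av}$ is a subsolution of the heat equation for large $a$ and a supersolution for small $a$. Together these two facts bound the oscillation of $v$ at positive $s$, whatever $v$ was at $s=0$. We have to carry this out in the presence of a residual of critical integrability.

Put $a_0=1/(4M)$ and

$$N_a(s)=\Big(\frac1{|\Omega|}\int_\Omega e^{-av(x,s)}dx\Big)^{1/a}.$$

**Lemma 5.1.** *There is $\epsilon_0=\epsilon_0(\Omega,T,M)>0$ such that the following holds, uniformly in $I=(s',s'')\subset(0,T)$. Let $v\in W(I)$ and $\|f\|_{L^{p_n}(\Omega\times I)}\le\epsilon_0$.*

*(a) If $Pv\ge-2M-|f|$, then $[e^{-Mv/2}]_I^2\le C\int_\Omega e^{-Mv(s')}$.*

*(b) If $Pv\le2M+|f|$, then $[e^{-a_0v/2}]_I^2\le C\int_\Omega e^{-a_0v(s'')}$.*

*Proof.* For $y=e^{-av/2}$, integration by parts gives

$$\frac d{ds}\int y^2+\int\Big(4-\frac{2r}a\Big)|\nabla y|^2=-a\int y^2Pv .$$

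The coefficient $4-2r/a$ is at least $2$ for $a=M$, and at most $-4$ for $a=a_0$. Apply Gronwall's inequality forward from $s'$ in case (a), and backward from $s''$ in case (b). The resulting term $C\iint|f|y^2$ is absorbed by (3.3). ∎

**Lemma 5.2.** *Let $v\in W(0,s_1)$ and $|Pv|\le2M+|f|$, where $\|f\|_{L^{p_n}}\le\epsilon_0$. Then $N_M(s_1)\le C(s_1)N_{a_0}(s_1)$.*

*Proof.* Adding a constant to $v$, assume that $N_{a_0}(s_1)=1$. By Lemma 5.1(b), $N_{a_0}\le C$ on $(0,s_1)$.

Let $s\le s_1$. By Lemma 5.1(a) and (3.2),

$$\int_{s/2}^sN_{M\chi}^{M\chi}\le CN_M(s/2)^{M\chi}.$$

Since $M\chi\ge1$, there is $\sigma\in(s/2,s)$ with $N_{M\chi}(\sigma)\le Cs^{-1}N_M(s/2)$. Define $\vartheta\in(0,1)$ by $1/M=\vartheta/(M\chi)+(1-\vartheta)/a_0$. Lemma 5.1(a) and Hölder's inequality give

$$N_M(s)\le CN_M(\sigma)\le CN_{M\chi}(\sigma)^\vartheta N_{a_0}(\sigma)^{1-\vartheta}\le Cs^{-\vartheta}N_M(s/2)^\vartheta .$$

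Thus the finite number $Y=\sup_{0<s\le s_1} s^{\vartheta/(1-\vartheta)}N_M(s)$ satisfies $Y\le CY^\vartheta$. ∎

The next theorem replaces an arbitrary pair with a small residual by a nearby pair with universal bounds.

**Theorem 5.3.** *Assume (2.1), (2.2). Let $p\ge p_n$ and $0<T'<T$. There are $\delta_0,C>0$, depending only on $\Omega,T,M,p,T'$, with the following property. If $(u,m)\in W^2$ and $E_p(u,m)\le\delta$, where $0<\delta\le\delta_0$, then there exist $\tilde u,\tilde m\in W(0,T')$ and $c\in\mathbb R$ such that*

$$|L_1(\tilde u,\tilde m)|\le C\delta,\qquad L_2(\tilde u,\tilde m)=0,\qquad\tilde m(0)=m_0,\tag{5.1}$$

$$0\le\tilde m\le C,\qquad\|\tilde u-c\|_{W^{2,1}_q(Q_{T'})}\le C(q)\quad\text{for all }q<\infty,\tag{5.2}$$

$$[u-\tilde u]_{(0,T')}+\sup_{t\le T'}\|m(t)-\tilde m(t)\|_1\le C\delta.\tag{5.3}$$

*If $n\le2$ and $p\ge2$, then also $[m-\tilde m]_{(0,T')}\le C\delta$.*

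*Proof.* By (3.4), $\|m(t)\|_1\le2$ for small $\delta_0$. Thus, in reversed time,

$$Pv=F+f,\qquad F=\mathcal Km,\qquad|F|\le2M,\qquad\|f\|_{L^p}\le\delta.$$

Choose $\eta=C\delta$ so that $\|f\|_{L^{p_n}}\le\epsilon_0\eta$. Decrease $\delta_0$ so that $\eta\le1/2$. Put $s_1=(T-T')/4$.

**Step 1. Construction of $\tilde u$.** Subtracting a constant $c$ from $v$, assume that $N_M(s_1)=1$. By Lemma 5.2, $N_{a_0}(s_1)\ge1/C$. Let $\tilde v$ solve

$$P\tilde v=F\quad\text{on }(s_1,T),\qquad\tilde v(s_1)=v(s_1).$$

The function $w=e^{-a\tilde v}$ satisfies

$$w_s-\Delta w=-aw\big(F+(a-r/2)|\nabla\tilde v|^2\big).$$

The right side is at most $Cw$ for $a=M$, and at least $-Cw$ for $a=a_0$. The upper and lower bounds for $\Gamma$ then give $e^{-M\tilde v}\le C$ and $e^{-a_0\tilde v}\ge1/C$ for $s\ge2s_1$. So $|\tilde v|\le C$ there.

Lemma 3.2(a) and linear theory bound $\tilde v$ in $W^{2,1}_q(\Omega\times(3s_1,T))$. Set $\tilde u(t)=\tilde v(T-t)+c$.

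**Step 2. The estimate of $z=v-\tilde v$.** We use the convexity of $P$, in a way familiar from uniqueness proofs for quadratic equations [3]. Put

$$\Phi_1=\tilde v+z/\eta,\qquad\Phi_2=\tilde v-(1-\eta)z/\eta.$$

Then $v=(1-\eta)\tilde v+\eta\Phi_1$ and $\tilde v=(1-\eta)v+\eta\Phi_2$. By convexity,

$$P\Phi_1\ge F+f/\eta,\qquad P\Phi_2\ge F-(1-\eta)f/\eta.$$

Both $\Phi_i$ equal $v(s_1)$ at $s=s_1$. By Lemma 5.1(a), the functions $y_i=e^{-M\Phi_i/2}$ satisfy $[y_i]_{(s_1,T)}\le C$. For $s\ge2s_1$ the function $\tilde v$ is bounded, and so

$$Z:=e^{M|z|/(2\eta)}\le C(y_1^2+y_2^2).$$

Comparison of power series gives $|\sinh Mz|\le2\eta Z$ and $\cosh Mz-1\le4\eta^2Z$. Using (3.3), we obtain

$$\int_\Omega\big(\cosh Mz(3s_1)-1\big)+\int_{3s_1}^T\!\int_\Omega|f||\sinh Mz|\le C\delta^2.\tag{5.4}$$

The equation for $z$ is

$$z_s-\Delta z=f-r\nabla\tilde v\cdot\nabla z-\tfrac12r|\nabla z|^2.\tag{5.5}$$

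Multiply it by $M\sinh Mz$ and integrate over $\Omega$. For $s\ge3s_1$ we have $|\nabla\tilde v|\le C$. Also $|\sinh|\le\cosh$ and $\sinh^2/\cosh\le2(\cosh-1)$. Hence

$$\frac d{ds}\int(\cosh Mz-1)+\frac{M^2}4\int|\nabla z|^2\cosh Mz\le C\int(\cosh Mz-1)+M\int|f||\sinh Mz|.$$

Gronwall's inequality and (5.4) give $[z]_{(3s_1,T)}\le C\delta$.

**Step 3. The density.** Let $\tilde m$ and $\hat m$ solve $L_2(\tilde u,\tilde m)=0$ and $L_2(u,\hat m)=0$ in $Q_{T'}$, both with initial value $m_0$. Since $|\nabla\tilde u|\le C$, we have $0\le\tilde m\le C$.

By (3.4), $\|m-\hat m\|_1\le C\delta$. By (3.5) and Step 2, $\|\tilde m-\hat m\|_1\le C\delta$. Finally, $L_1(\tilde u,\tilde m)=\mathcal K(\tilde m-m)$. This proves (5.1)–(5.3).

**Step 4. The case $n\le2$, $p\ge2$.** Here $\|y\|_4^4\le C\|y\|_2^2\|y\|_{H^1}^2$. Also $\|\nabla z\|_{H^1}\le C\|\Delta z\|_2$. Multiplying (5.5) by $-\Delta z$, we get

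$$\frac d{ds}\|\nabla z\|_2^2+\|\Delta z\|_2^2\le C\big(\|f\|_2^2+\|\nabla z\|_2^2+\|\nabla z\|_2^2\|\Delta z\|_2^2\big).$$

By Step 2 there is $s_2\in(3s_1,4s_1)$ with $\|\nabla z(s_2)\|_2\le C\delta$. The last term is absorbed as long as $\|\nabla z\|_2$ is small. For small $\delta_0$, a continuity argument therefore gives $[\nabla z]_{(s_2,T)}\le C\delta$. In particular, $\|\nabla u\|_{L^4(Q_{T'})}\le C$.

The function $\mu=m-\tilde m$ satisfies

$$\mu_t-\Delta\mu=\operatorname{div}\big(r\mu\nabla u+r\tilde m\nabla(u-\tilde u)\big)+L_2(u,m).$$

Multiplying by $\mu$ and using the same interpolation inequality, we obtain

$$\frac d{dt}\|\mu\|_2^2+\|\nabla\mu\|_2^2\le C(1+\|\nabla u\|_4^4)\|\mu\|_2^2+C\|\nabla(u-\tilde u)\|_2^2+\|L_2(u,m)\|_2^2.$$

Gronwall's inequality finishes the proof. ∎

## 6. The Accuracy of a Forecast with a Small Residual

**Theorem 6.1 (the first main result).** *Assume (2.1), (2.2). Let $p\ge(n+2)/2$, $\gamma\in(0,1)$ and $0<\theta<1-\gamma$. There are $\delta_0,C>0$, depending only on $\Omega,T,M,p,\gamma,\theta$, such that any two pairs $(u_i,m_i)\in W^2$ with $E_p(u_i,m_i)\le\delta\le\delta_0$ satisfy*

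$$\|u_1-u_2\|_{H^{1,0}(Q_{\gamma T})}+\sup_{t\le\gamma T}\|m_1(t)-m_2(t)\|_1\le C\delta^\theta.\tag{6.1}$$

*If $n\le2$ and $p\ge2$, then also*

$$\|m_1-m_2\|_{H^{1,0}(Q_{\gamma T})}\le C\delta^\theta.\tag{6.2}$$

*Proof.* It suffices to consider $\delta>0$. Choose $\gamma T<T''<T'<T$ and a small $\varepsilon$ so that

$$\theta':=1-\psi(\gamma T)/\psi(T'')>\theta.$$

Apply Theorem 5.3 to both pairs. Put $w=\tilde u_1-\tilde u_2$ and $\mu=\tilde m_1-\tilde m_2$. By (5.3), $\|w(0)\|_2\le C\delta$. Hence the two constants $c$ in (5.2) differ by at most $C$, and $|w|+|\nabla w|\le C$ in $Q_{T'}$.

By (5.2), the field $\mathbf b=r\nabla(\tilde u_1+\tilde u_2)/2$ satisfies the conditions of Theorem 4.2 with $N=C$. By (5.1),

$$|w_t+\Delta w-\mathbf b\cdot\nabla w|\le C\|\mu(t)\|_2+C\delta,$$

$$\mu_t-\Delta\mu=\operatorname{div}(r\mu\nabla\tilde u_1+r\tilde m_2\nabla w),\qquad\mu(0)=0.$$

The energy estimate for the last equation is

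$$[\mu]_{(0,t)}^2\le C\int_0^t\|\nabla w\|_2^2.\tag{6.3}$$

Since $\psi'\ge1/2$, we have $\int_t^{T'}\varphi_\lambda^2\le\varphi_\lambda^2(t)/\lambda$. Thus (6.3) gives $\|\mu\|_\varphi^2\le C\lambda^{-1}\|\nabla w\|_\varphi^2$.

Let $\xi(t)$ be a smooth cutoff with $\xi=1$ on $[0,T'']$ and $\xi(T')=0$. Theorem 4.2, applied to $\xi w$, yields

$$\lambda\|\xi w\|_\varphi^2+\|\xi\nabla w\|_\varphi^2\le C\lambda^{-1}\|\xi\nabla w\|_\varphi^2+C\lambda\delta^2+C\varphi_\lambda^2(T'').$$

For large $\lambda$ we conclude that

$$\|w\|_{H^{1,0}(Q_{\gamma T})}\le C\sqrt\lambda\,e^{\lambda\psi(\gamma T)}\big(\delta+e^{-\lambda\psi(T'')}\big).$$

Take $\lambda=\ln(1/\delta)/\psi(T'')$, which is large if $\delta_0$ is small. The right side is then at most $C\sqrt{\ln(1/\delta)}\,\delta^{\theta'}\le C\delta^\theta$. By (6.3), also $[\mu]_{(0,\gamma T)}\le C\delta^\theta$. Theorem 5.3 and the triangle inequality give (6.1) and (6.2). ∎

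**Corollary 6.2.** *Assume (2.1), (2.2), $p\ge(n+2)/2$ and $\inf_{W^2}E_p=0$. Then the Forecasting Problem has a unique solution $(u^*,m^*)$ which belongs to $W(0,T')^2$ for all $T'<T$. The estimates of Theorem 6.1 hold with $(u^*,m^*)$ in place of $(u_2,m_2)$. In particular, every minimizing sequence converges to this solution on each $Q_{\gamma T}$.*

*Proof.* Let $E_p(u_k,m_k)\to0$. By Theorem 6.1 this sequence is Cauchy in the norms appearing there, for every $\gamma$. The estimates pass to its limit $(u^*,m^*)$.

Fix $T'<T$. The pairs $(\tilde u_k,\tilde m_k)$ of Theorem 5.3 have the same limit. The constants $c_k$ are bounded, since $\tilde u_k(0)\to u_0$ in $L^2$. By (5.2) and linear theory, these pairs are bounded in every $W^{2,1}_q(Q_{T'})$. Hence they converge uniformly together with their gradients, and we may pass to the limit in (5.1).

Uniqueness follows from Theorem 6.1 with $T'$ in place of $T$. ∎

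**Remark 6.3.**

1. Suppose that $(u_0,m_0)$ lies within $\delta$, in $L^2$, of the initial values of an exact solution in $W^2$. That solution has $E_p\le2\delta$. Hence, for small $\delta$, any pair with $E_p\le\inf E_p+\delta$ approximates it within $C\delta^\theta$. It does not matter how the pair was computed. We do not claim that $E_p$ is convex, or that a descent method finds such a pair.

2. The cost plotted in [14] is a normalized $L^2(\Omega)$ residual at each time. Estimate (6.1) remains true for $n\le4$ if the $L^p(Q_T)$ norms in $E_p$ are replaced by $L^\infty(0,T;L^2(\Omega))$ norms. Indeed, the proof of (6.1) uses $L_2(u,m)$ only through its $L^1$ norm, and $L_1(u,m)$ only through (3.3). The analogue of (3.3) follows from $H^1(\Omega)\subset L^4(\Omega)$.

## 7. The Residual Below the Critical Exponent

We first describe the idea. Digging a well of radius $\rho$ in $v$ during a time $\rho^2$ contributes about $\rho^{n+2-2p}$ to $\iint|Pv|^p$, up to powers of the depth. This is small if $p<p_n$. Yet a depth of order $\ln(1/\rho)$ already adds a definite mass to an exponential of $-v$. A fine lattice of such wells lowers $v$ to any chosen profile before the agents have time to move.

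**Lemma 7.1.** *Let $1\le p<p_n$. Let $g_0,g_1\in C^2_\nu$ satisfy $\|g_i\|_{C^2}\le N$ and $g_1\le g_0$. There is $\tau_0=\tau_0(\Omega,T,M,N)>0$ with the following property. On every interval $I=(s_0,s_0+\tau)\subset(0,T)$ with $\tau\le\tau_0$ there exists $v\in W(I)$ such that*

$$v(s_0)=g_0,\qquad v(s_0+\tau)=g_1,\qquad\int_{\Omega\times I}\big(|Pv|^p+|v|\big)\le C\tau.\tag{7.1}$$

*Moreover, if $m\in W(I)$ is a probability density at each time and $m_s+\Delta m+\operatorname{div}(rm\nabla v)=0$, then*

$$\int_{\Omega\times I}m|\nabla v|\le C\sqrt\tau.\tag{7.2}$$

*Here $C$ depends only on $\Omega,T,M,p,N$.*

*Proof.* Shift time so that $s_0=0$. Fix $\ell>n/(n+2-2p)$; note that $\ell>1$. For small $h>0$ put

$$D=\ln(1/h),\qquad\rho=h^\ell,\qquad\sigma=h^{1/(n+1)},\qquad s_*=\rho^2+\sigma.$$

We let $h\to0$ with $\tau$ fixed. Constants do not depend on $h$ or $\tau$.

Define $a(x)=e^{D^{-4}\Delta}\big(2/r(\cdot,0)\big)$. By (3.1), $a\in C^2_\nu$ and

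$$2/M\le a\le2M,\qquad|\nabla a|\le CD^2,\qquad|\Delta a|\le CD^4.$$

Also $|a-2/r|\le\epsilon:=CD^{-2}$ for $s\le s_*$.

**Step 1. The wells.** Let $U_j$ be the cubes of a grid of side $h$ which are contained in $\Omega$, and let $x_j$ be their centers. Fix a smooth $\zeta$, $0\le\zeta\le1$, supported in the unit ball and equal to $1$ for $|x|\le1/2$. Put

$$\omega(x)=\sum_jd_j\,\zeta\big((x-x_j)/\rho\big),\qquad w_0=e^{-(g_0-\omega)/a},\qquad w_1=e^{-g_1/a}.$$

Choose $d_j\ge0$ so that

$$\int_{U_j}w_0=\int_{U_j}w_1.\tag{7.3}$$

This is possible by the intermediate value theorem, since $g_1\le g_0$. The left side of (7.3) is at least $C^{-1}\rho^ne^{d_j/(2M)}$, and the right side is at most $Ch^n$. Hence $d_j\le CD$.

For $0\le s\le\rho^2$ let $V=g_0-s\rho^{-2}\omega$. Then $|PV|\le CD^2\rho^{-2}$ in the balls $|x-x_j|<\rho$, and $|PV|\le C$ elsewhere. Therefore

$$\int_0^{\rho^2}\!\!\int_\Omega|PV|^p\le CD^{2p}h^{-n}\rho^{n+2-2p}+C\rho^2\to0,\qquad\int_0^{\rho^2}\|PV\|_\infty ds\le CD^2.\tag{7.4}$$

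Continue $V$ to $(\rho^2,\tau)$ as the solution of $PV=0$. By comparison, $|V|\le CD$.

**Step 2. The function $V(s_*)$ tends to $g_1$ uniformly.** For $s\ge\rho^2$ let $w=e^{(s-\rho^2)\Delta}w_0$ and $y=-\ln w$. Then $|y|\le CD$ and $y_s-\Delta y=-|\nabla y|^2$. Also $ay=V$ at $s=\rho^2$.

For $a_\pm=a\pm2\epsilon$ we compute

$$P(a_\pm y)=a_\pm\Big(\frac{ra_\pm}2-1\Big)|\nabla y|^2+(ra_\pm y-2)\nabla a\cdot\nabla y-y\Delta a+\frac r2y^2|\nabla a|^2.$$

For $s\le s_*$ this gives

$$\pm P(a_\pm y)\ge C^{-1}\epsilon|\nabla y|^2-CD^3|\nabla y|-CD^6\ge-CD^8.$$

By comparison,

$$\|V(s_*)-ay(s_*)\|_\infty\le C\epsilon D+CD^8\sigma\to0.$$

By (7.3), the function $w_0-w_1$ has zero mean on each cube, and its $L^1$ norm there is at most $Ch^n$. By (3.1), the oscillation of $\Gamma(\sigma,x,\cdot)$ on a cube is at most $Ch\sigma^{-(n+1)/2}$. The rest of $\Omega$ has measure at most $Ch$, and $|w_0-w_1|\le C$ there. Thus

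$$\|w(s_*)-w_1\|_\infty\le Ch\sigma^{-(n+1)/2}+\|e^{\sigma\Delta}w_1-w_1\|_\infty\le C\sqrt h+CD^2\sqrt\sigma\to0.$$

Since $w_1\ge1/C$, it follows that $ay(s_*)\to g_1$ uniformly. This proves the claim.

**Step 3. Reaching $g_1$ exactly.** Fix $h$ so small that $D\ge1$, $D^2s_*\le\tau/4$, $|V(s_*)-g_1|\le\tau$, and the first integral in (7.4) is at most $\tau$.

Put $Z=V-g_1$. Since $|Pg_1|\le C$, comparison gives $|Z|\le C\tau$ on $[s_*,\tau]$. On this interval also $|Z_s-\Delta Z|\le M|\nabla Z|^2+C$. For small $\tau_0$, Lemma 3.1 gives $|\nabla Z|\le C\sqrt\tau$ on $[\tau/2,\tau]$. Define

$$v=V-(2s/\tau-1)_+Z.$$

Then $v(\tau)=g_1$. We have $Pv=0$ on $(\rho^2,\tau/2)$ and $|Pv|\le C$ on $(\tau/2,\tau)$. Finally, $\iint|v|\le CDs_*+C\tau\le C\tau$. This proves (7.1).

**Step 4. The motion of the agents.** Integration by parts gives

$$\frac d{ds}\int_\Omega vm=\int_\Omega m\big(Pv+\tfrac12r|\nabla v|^2\big).$$

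By (7.4) and the bounds on $v$, the integral of $m|\nabla v|^2$ is at most $CD^2$ over $(0,s_*)$, and at most $C$ over $(s_*,\tau)$. By the Cauchy–Schwarz inequality,

$$\iint m|\nabla v|\le CD\sqrt{s_*}+C\sqrt\tau\le C\sqrt\tau.\qquad∎$$

**Theorem 7.2 (the second main result).** *Assume (2.1), (2.2) and $1\le p<(n+2)/2$. Let $\bar u\in C^{2,1}(\overline Q_T)$ satisfy the zero Neumann condition. Let $\bar m\in W$ solve $L_2(\bar u,\bar m)=0$ with $\bar m(0)=m_0$. The following are equivalent.*

*(i) $rL_1(\bar u,\bar m)\ge0$ almost everywhere in $Q_T$.*

*(ii) There are pairs $(u_k,m_k)\in W^2$, converging to $(\bar u,\bar m)$ in $L^1(Q_T)^2$, such that*

$$u_k(0)=\bar u(0),\qquad u_k(T)=\bar u(T),\qquad m_k(0)=m_0,$$

$$L_2(u_k,m_k)=0,\qquad\|L_1(u_k,m_k)\|_{L^p(Q_T)}\to0.$$

*Proof.* Assume (ii). By convexity,

$$L_1(u_k,m_k)\le\partial_tu_k+\Delta u_k-r\nabla\bar u\cdot\nabla u_k+\tfrac12r|\nabla\bar u|^2+\mathcal Km_k.$$

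The right side tends to $L_1(\bar u,\bar m)$ in the sense of distributions. This gives (i).

Now assume (i), and fix $\epsilon>0$. Choose a function $G$, equal to a positive constant plus a nonnegative function in $C_0^\infty(Q_T)$, with $\|G-L_1(\bar u,\bar m)\|_{L^p}\le\epsilon$. Constants below may depend on $\bar u$ and $G$, but not on $k$.

**Step 1. The value function.** Let $t_j=jT/k$, and let $\tau\le k^{-4}$ be small. On $[t_{j-1}+\tau,t_j]$ put

$$u_k(x,t)=\bar u(x,t)+\int_t^{t_j}G(x,t')\,dt'.$$

On these intervals

$$|u_k-\bar u|+|\nabla(u_k-\bar u)|\le C/k,\qquad L_1(u_k,\bar m)=L_1(\bar u,\bar m)-G+O(1/k).$$

Since $\min G>0$, we have $u_k(t_{j-1}+\tau)\ge\bar u(t_{j-1})$ if $\tau$ is small enough. Fill each gap $[t_{j-1},t_{j-1}+\tau]$ by Lemma 7.1 in reversed time, with $g_0=u_k(t_{j-1}+\tau)$ and $g_1=\bar u(t_{j-1})$.

The resulting function is continuous in time, so it belongs to $W$. It equals $\bar u$ at $t=0$ and at $t=T$. By (7.1),

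$$\|u_k-\bar u\|_{L^1(Q_T)}\le C/k,\qquad\|L_1(u_k,\bar m)\|_{L^p}\le\epsilon+C/k+C(k\tau)^{1/p}.\tag{7.5}$$

**Step 2. The density.** Let $m_k$ solve $L_2(u_k,m_k)=0$ with $m_k(0)=m_0$. Put $J(t)=\int_\Omega m_k|\nabla(u_k-\bar u)|$. By (7.2),

$$\int_0^TJ\,dt\le C/k+Ck\sqrt\tau\le C/k.$$

The function $\mu=m_k-\bar m$ vanishes at $t=0$ and satisfies

$$\mu_t-\Delta\mu=\operatorname{div}\big(r\mu\nabla\bar u+rm_k\nabla(u_k-\bar u)\big).$$

By Duhamel's formula,

$$\|\mu(t)\|_1\le C\int_0^t(t-t')^{-1/2}\big(\|\mu(t')\|_1+J(t')\big)dt'.$$

Multiply by $e^{-\Lambda t}$ with a large fixed $\Lambda$, integrate, and absorb. This gives $\|\mu\|_{L^1(Q_T)}\le C/k$.

Since $|\mathcal K\mu|\le M\|\mu(t)\|_1\le2M$, we get $\|\mathcal K\mu\|^p_{L^p}\le C/k$. By (7.5),

$$\limsup_{k\to\infty}\|L_1(u_k,m_k)\|_{L^p}\le\epsilon.$$

A diagonal sequence as $\epsilon\to0$ proves (ii). ∎

**Corollary 7.3.** *Assume (2.1), (2.2) and $1\le p<(n+2)/2$. Let $m^\sharp\in L^1(Q_T)$ be any function which is a probability density in $x$ for almost every $t$. Then there are pairs $(u_k,m_k)\in W^2$ such that*

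$$u_k(0)=u_0,\qquad m_k(0)=m_0,\qquad L_2(u_k,m_k)=0,$$

$$\|L_1(u_k,m_k)\|_{L^p(Q_T)}\to0,\qquad m_k\to m^\sharp\ \text{ in }L^1(Q_T).$$

*In particular, $E_p$ does not certify forecasts. Such pairs also exist if $u_k(0)=u_0$ is replaced by the conventional condition $u_k(T)=u_T$, where $u_T\in C^2_\nu$.*

*Proof.* Approximate $m^\sharp$ in $L^1(Q_T)$ by a function $\hat m$ which is smooth, positive, of unit mass in $x$, and satisfies the Neumann condition. Changing it on a short time interval, we also make $\|\hat m(0)-m_0\|_1$ small.

The function $\hat m_t-\Delta\hat m$ has zero mean in $x$. The Lax–Milgram lemma therefore gives $\hat u\in C([0,T];H^1(\Omega))$ solving the Neumann problem

$$\operatorname{div}(r\hat m\nabla\hat u)=\hat m_t-\Delta\hat m.$$

Approximate $\hat u$ in $L^2(0,T;H^1(\Omega))$ by $\bar u\in C^{2,1}(\overline Q_T)$ with $\partial_\nu\bar u=0$ and $\bar u(0)=u_0$. Let $\bar m$ solve $L_2(\bar u,\bar m)=0$ with $\bar m(0)=m_0$. By (3.4) and (3.5), $\bar m$ is as close to $m^\sharp$ in $L^1(Q_T)$ as we wish.

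Replacing $\bar u$ by $\bar u+\Lambda t$ changes neither $\bar u(0)$ nor $\bar m$, and it adds $\Lambda$ to $L_1$. For large $\Lambda$, condition (i) of Theorem 7.2 holds. Apply that theorem and take a diagonal sequence.

For the terminal condition, require $\bar u(T)=u_T$ and add $\Lambda(t-T)$ instead. ∎

Theorem 6.1 and Corollary 7.3 together solve the Certification Problem under (2.1), (2.2).

## 8. Examples

In sections 8.1 and 8.2, $\phi$ is an $L^2$-normalized Neumann eigenfunction, $-\Delta\phi=\omega\phi$, with $\omega\to\infty$. There we take $u_0=0$ and $m_0=1/|\Omega|$.

### 8.1. The exponent cannot exceed $1-\gamma$

Let $r=-1$ and $K=1$, as in the numerical studies of [14]. If $w>0$ solves $w_t+\Delta w=0$ with the Neumann condition and has mean $1$, then

$$u=-t+2\ln w,\qquad m=w/|\Omega|$$

is an exact solution of (1.1). Compare $w\equiv1$ with

$$w=1+e^{-\sqrt\omega}e^{\omega(t-T)}\phi.$$

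The second solution tends to the first in $C^\infty(\overline Q_T)$. For large $\omega$, their initial data differ by less than $\delta=e^{-\omega T}$ in any fixed Sobolev norm. However, in $L^2(Q_{\gamma T})$ both the value functions and the densities differ by at least

$$C^{-1}\omega^{-1/2}e^{-\sqrt\omega}e^{-(1-\gamma)\omega T}=\delta^{1-\gamma+o(1)}.$$

Thus (6.1) and (6.2) fail for $\theta>1-\gamma$, even under an a priori bound in a Sobolev space of any order.

This example also shows that the rate $\sqrt\delta$, stated for all $\gamma\in(0,1)$ in [14, Theorem 6.1], cannot hold when $\gamma>1/2$. Both solutions are admissible there for the same noisy data, so one minimizer would have to lie within $C\sqrt\delta$ of each.

### 8.2. The nonlinearity is necessary

Let $r\equiv0$ and $K\equiv0$. The pair

$$u=e^{\omega(t-\gamma T/2)}\phi,\qquad m=1/|\Omega|$$

solves (1.1), and $E_p(u,m)\to0$ for every $p$. Nevertheless, $\|u\|_{L^1(Q_{\gamma T})}\to\infty$. Hence the lower bound on $|r|$ cannot be dropped from Theorem 6.1.

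### 8.3. Data which admit no forecast

It is left open in [14] whether the initial data of its more realistic tests are traces of solutions. Let $\Omega=(-1,1)$, $r=-1$ and $K=1$, and let $m_0$ satisfy (2.2). If a forecast exists on some interval $(0,T')$, then $w=e^{(u+t)/2}$ solves $w_t+w_{xx}=0$. The Neumann cosine coefficients of $e^{u_0/2}$ are then $O(e^{-ck^2})$ with some $c>0$.

This fails for the noise-free function $u_0=(x^2-1)^2$ of Test 2.1, because the third derivative of $e^{u_0/2}$ does not vanish at $x=1$. It also fails for $u_0=\cos2\pi x$ of Test 2.2, where the coefficient of $\cos2\pi kx$ is at least $4^{-k}/k!$.

Thus no exact forecast exists for these functions $u_0$. By Corollary 6.2 the residual detects this: $\inf E_2>0$ for every $T>0$. By Corollary 7.3, the infimum of $E_2$ can never detect nonexistence when $n\ge3$.

## References

[1] S. Agmon and L. Nirenberg, *Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space*, Comm. Pure Appl. Math., 20 (1967), pp. 207–229.

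[2] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, *Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations*, J. Funct. Anal., 271 (2016), pp. 1262–1300.

[3] P. Briand and Y. Hu, *Quadratic BSDEs with convex generators and unbounded terminal conditions*, Probab. Theory Related Fields, 141 (2008), pp. 543–567.

[4] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997, pp. 45–93.

[5] M. Cirant and A. Goffi, *Maximal $L^q$-regularity for parabolic Hamilton–Jacobi equations and applications to mean field games*, Ann. PDE, 7 (2021); arXiv:2007.14873.

[6] R. Denk, M. Hieber, and J. Prüss, *Optimal $L^p$–$L^q$-estimates for parabolic boundary value problems with inhomogeneous data*, Math. Z., 257 (2007), pp. 193–224.

[7] S. D. Eidel'man and S. D. Ivasishen, *Investigation of the Green matrix for a homogeneous parabolic boundary value problem*, Trans. Moscow Math. Soc., 23 (1970), pp. 179–242.

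[8] C. Esteve-Yagüe, R. Tsai, and S. Osher, *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716, 2026.

[9] M. Huang, R. P. Malhamé, and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst., 6 (2006), pp. 221–251.

[10] S. Janson, J. Peetre, and R. Rochberg, *Hankel forms and the Fock space*, Rev. Mat. Iberoamericana, 3 (1987), pp. 61–138.

[11] F. John, *Numerical solution of the equation of heat conduction for preceding times*, Ann. Mat. Pura Appl., 40 (1955), pp. 129–142.

[12] M. V. Klibanov and J. Li, *Carleman Estimates in Mean Field Games*, De Gruyter, 2025.

[13] M. V. Klibanov, J. Li, and H. Liu, *Hölder stability and uniqueness for the mean field games system via Carleman estimates*, Stud. Appl. Math., 151 (2023), pp. 1447–1470; arXiv:2304.00646.

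[14] M. V. Klibanov, K. McGoff, and T. Truong, *Forecasting public sentiments via mean field games*, arXiv:2506.08465, 2025.

[15] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, Providence, 1968.

[16] J.-M. Lasry and P.-L. Lions, *Mean field games*, Japan. J. Math., 2 (2007), pp. 229–260.

[17] P.-L. Lions, *Regularizing effects for first-order Hamilton–Jacobi equations*, Applicable Anal., 20 (1985), pp. 283–307.

[18] J. Moser, *A Harnack inequality for parabolic differential equations*, Comm. Pure Appl. Math., 17 (1964), pp. 101–134.

[19] I. Smears and H. Wells, *A posteriori error bounds for finite element approximations of time-dependent mean field games*, arXiv:2606.23613, 2026.

[20] C. Wang, S. Li, D. He, and L. Wang, *Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?*, NeurIPS, 2022; arXiv:2206.02016.
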